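# The Price of Unbiasedness for the Discrete Components of an Additive Model under Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an additive regression with a known design density, marginal integration estimates the effect of a discrete covariate without bias, however dependent the observations are. We ask whether this property can be combined with efficiency, meaning that the variance attains the information bound at independent Gaussian samples. The design density is bounded above and away from zero. Under strong mixing, at any prescribed positive rate, every unbiased estimator is dominated at such samples by a statistic of marginal integration type, and none is efficient. If the mixing coefficients are at most $As^{-a}$ with $a>2$, a worst-case bias $o(n^{-a})$ still excludes efficiency, whereas any bias allowance of larger order than $n^{-a}$ permits it. For $r$-dependent data with $r<n$, the minimax excess of the normalized variance of unbiased estimators has exact order $\{1+(n-r)^2/n\}^{-2k/(2k+p)}$, where $k$ is the smoothness and $p$ is the largest continuous dimension of a component. Unbiasedness and efficiency are then compatible if and only if $(n-r)/\sqrt n\to\infty$.

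**Keywords:** additive models, discrete covariates, marginal integration, strong mixing, unbiased estimation, lower bounds

**AMS Codes:** 62G05, 62G20, 62C20, 62M10

## 1 Introduction

This paper studies how much variance must be paid for a small bias when the effect of a discrete regressor is estimated from a time series. Marginal integration (Linton and Nielsen, 1995) was applied to additive models with discrete regressors by Fan, Härdle and Mammen (1998). Camlong-Viot, Rodríguez-Póo and Vieu (2006), hereafter CRV, carried the method over to strongly mixing data. Their estimator uses the design density. They point out that its discrete components have no bias at all, and they describe the resulting slope estimator as efficient. Yet their variance formulas contain $\sigma^2+m^2$, the error variance plus the squared regression function, where the information bound contains only $\sigma^2$.

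With independent data this is easily repaired. One subtracts a pilot estimate of $m$, computed from other observations, and adds back its known integral. This combines augmentation (Robins, Rotnitzky and Zhao, 1994) with sample splitting (Schick, 1986; Chernozhukov et al., 2018), and it preserves exact unbiasedness (Aronow and Middleton, 2013). For dependent data, Semenova et al. (2023) leave gaps between the subsamples, while Balkus, Laith and Hejazi (2026) give conditions under which gaps are not needed to first order. These are asymptotic guarantees for particular procedures. They do not say how small the bias of an efficient estimator can be.

The closest impossibility results come from the discussion of Hansen (2022). Portnoy (2022), Pötscher and Preinerstorfer (2022) and Lei and Wooldridge (2022) show that, in a linear model with fixed design, an estimator that is unbiased under unrestricted error dependence must be linear. These results concern exact unbiasedness, and their classes are not limited by stationarity or by a mixing rate. A related tension between unbiasedness and location invariance is known in cluster randomized experiments (Middleton and Aronow, 2015). Derumigny and Schmidt-Hieber (2023) give general lower bounds for bias–variance trade-offs in nonparametric and high-dimensional problems. The trade-off studied here concerns a root-$n$ parameter and is caused by dependence alone.

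We first show that the term $m^2$ of CRV cannot be removed by any estimator that is unbiased over a strong mixing class. This is a counterpart, for weakly dependent stationary processes, of the linearity results just quoted. We then give two quantitative results, for which we know of no precedent. Under algebraic mixing of order $a>2$, the term $m^2$ persists as long as the bias is $o(n^{-a})$, and this order is sharp. Under $r$-dependence we find the exact order of the variance lost by unbiasedness, for every $r<n$. A gap of length $r$ around each observation leaves the middle of the sample without any pilot data once $r$ exceeds $n/2$. The true limit nevertheless lies at $n-r\asymp\sqrt n$, and it is reached by a form of sample splitting with negative weights.

Section 2 contains the model and the lower bounds under strong mixing. Section 3 introduces the estimator and gives the sharp rate under $r$-dependence. Section 4 applies the results to averages over many series. All theorems are proved in the Appendix.

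## 2 Unbiased Estimation in Additive Regression

Let $X=(X_1,X_2,X_3,X_4)$ take values in
$$\mathcal X=[0,1]^{p_1}\times D_2\times[0,1]^{p_2}\times D_4,$$
where $D_2,D_4$ are finite and $p_1,p_2\ge1$. Put $p=\max(p_1,p_2)$, and let $\lambda$ be the uniform probability on $\mathcal X$. We observe $Z_i=(X_i,Y_i)$, $1\le i\le n$, from a strictly stationary process satisfying
$$Y_i=m(X_i)+\epsilon_i=m_1(X_{1i})+m_2(X_{2i})+m_{34}(X_{3i},X_{4i})+\epsilon_i,\qquad E(\epsilon_i\mid X_i)=0.\tag{1}$$

The component $m_2$, which absorbs the intercept, belongs to a given linear space $\mathcal L$ of functions on $D_2$ containing the constants. The parameter of interest is a contrast
$$\theta(m)=\sum_{x_2\in D_2}\chi(x_2)m_2(x_2),\qquad \sum_{x_2}\chi(x_2)=0,\tag{2}$$
that does not vanish identically on $\mathcal L$. With $\mathcal L$ unrestricted, this covers the centered discrete component in Theorem 2 of CRV. With $\mathcal L$ the affine functions, it covers the slopes in their Theorem 3.

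Fix an integer $k\ge1$. Let $\mathcal M$ be the linear space of additive functions as in (1) that are $k$ times continuously differentiable in $(x_1,x_3)$. Let $\|m\|$ be the largest supremum norm of $m$ and its derivatives up to order $k$. We denote by $\mathcal P$ the set of laws of $(X,Y)$ satisfying the following assumptions.

**(H.1)** $X$ has a known density $f$ with respect to $\lambda$, and $0<f_-\le f\le f_+<\infty$.

**(H.2)** $E(Y\mid X)=m(X)$ with $m\in\mathcal M_R=\{m\in\mathcal M:\|m\|<R\}$.

**(H.3)** $E(|Y|^\beta\mid X)\le M$, where $\beta>2$.

Fix $\sigma>0$. Let $P_m$ be the law under which $\epsilon$ is $\mathcal N(0,\sigma^2)$ and independent of $X$. We take $M$ large enough that every $P_m$, $m\in\mathcal M_R$, satisfies (H.3) with $M/2$. The symbols $E_m$ and $\operatorname{Var}_m$ refer to independent sampling from $P_m$.

The mixing coefficient $\alpha(s)$ is the supremum of $|\Pr(F\cap G)-\Pr(F)\Pr(G)|$ over $F\in\sigma(Z_i,i\le0)$ and $G\in\sigma(Z_i,i\ge s)$. For a positive nonincreasing sequence $\bar\alpha$, let $\mathcal S(\bar\alpha)$ be the class of stationary processes with marginal law in $\mathcal P$ and $\alpha\le\bar\alpha$. We write $\mathcal S_a$ when $\bar\alpha(s)=As^{-a}$, with $A>0$ fixed. The worst-case bias of an estimator $T=T(Z_1,\dots,Z_n)$ on a class $\mathcal S$ is
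$$B(T;\mathcal S)=\sup_{\mathcal S}|ET-\theta|,$$
taken to be infinite if $T$ is not always integrable.

Let $\mathcal W$ be the set of $w\in L^2(f)$ such that $E[w(X)\mu(X)]=\theta(\mu)$ for all $\mu\in\mathcal M$. It contains $w_0=|D_2|\chi(x_2)/f(x)$. A *statistic of marginal integration type* is one of the form
$$\frac1n\sum_{i=1}^n\{w(X_i)Y_i+g(X_i)\},\qquad w\in\mathcal W,\quad g\in L^2(f),\quad Eg(X)=0.\tag{3}$$
It is unbiased under any dependence. The estimators of CRV have this form with $g=0$, provided their smoothed integration densities are carried by $\mathcal X$.

Let $w_*$ be the element of $\mathcal W$ of least norm, and put
$$V_*=\sigma^2Ew_*^2,\qquad V(\mu)=\min_{w\in\mathcal W}E[w^2(\sigma^2+\mu^2)]-\theta(\mu)^2.\tag{4}$$
The number $V_*$ is the supremum of the Cramér–Rao bounds $\sigma^2\theta(\mu)^2/E\mu^2$ of the submodels $P_{m+t\mu}$, $\mu\in\mathcal M$. We call a sequence $T_n$ *efficient* if $n\operatorname{Var}_mT_n\to V_*$ for every $m\in\mathcal M_R$. This asks for good behavior only at independent Gaussian samples.

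Since $V(\mu)=\min_w\{\sigma^2Ew^2+\operatorname{Var}(w\mu)\}$, we have $V(\mu)>V_*$ unless $w_*\mu$ is almost surely constant. In particular, $V(\mu)=V_*(1+\mu^2/\sigma^2)$ when $\mu$ is a constant.

**Theorem 1** *Assume (H.1)–(H.3). Let $\bar\alpha$ be any positive nonincreasing sequence. Suppose that $B(T;\mathcal S(\bar\alpha))=0$ and that $\operatorname{Var}_mT<\infty$ for some $m\in\mathcal M_R$. Then the average of $T$ over all permutations of the sample equals a statistic (3) almost everywhere. Moreover, for all $m,m'\in\mathcal M_R$,*
$$\frac n2\left(\operatorname{Var}_mT+\operatorname{Var}_{m'}T\right)\ge V\Big(\frac{m-m'}2\Big).\tag{5}$$
*For each pair $m,m'$, some statistic (3) attains equality.*

With $m'=-m$, the bound involves the expression $\sigma^2+m^2$ found by CRV. It holds for every $n$, however fast $\bar\alpha$ decays. The next result shows that it survives a small bias, and that dependence in the covariates alone is enough to prevent efficiency.

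**Theorem 2** *Assume (H.1)–(H.3), and let $a>2$ and $m,m'\in\mathcal M_R$.*

*i) If $n^aB(T_n;\mathcal S_a)\to0$, then*
$$\liminf_{n\to\infty}\frac n2\left(\operatorname{Var}_mT_n+\operatorname{Var}_{m'}T_n\right)\ge V\Big(\frac{m-m'}2\Big).\tag{6}$$

*ii) Let $\mathcal S_a^0\subset\mathcal S_a$ consist of the processes whose errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the whole covariate process. If $n^aB(T_n;\mathcal S^0_a)\to0$ and $m=m'$ on a set $S$ of positive probability, then*
$$\liminf_{n\to\infty}\frac n2\left(\operatorname{Var}_mT_n+\operatorname{Var}_{m'}T_n\right)\ge V_*+\frac14\Pr(X\in S)\{\theta(m)-\theta(m')\}^2.\tag{7}$$

*Both statements also hold along subsequences.*

In either case $T_n$ is not efficient. For ii), take for $m'-m$ a small element of $\mathcal L$ that has nonzero contrast and vanishes at one point of $D_2$.

Two comments delimit these results. First, CRV also bound the joint densities of pairs of observations. Such a condition does not help: all our lower bounds use only processes for which the law of $(Z_0,Z_s)$, $s\ge1$, is at most twice the product of its marginals. Second, the bounds concern variances, and not limit laws. Unbiasedness cannot restrict the limit law of a randomized estimator, because a bias can be cancelled by a large correction applied with vanishing probability.

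## 3 An Efficient Estimator with Nearly Minimal Bias

We now construct an estimator whose bias involves only lags greater than a chosen $r\le n-2$. Put $h=\lfloor n/2\rfloor$ and $d=\lfloor(n-r)/2\rfloor$. Call $\{1,\dots,d\}$ and $\{n-d+1,\dots,n\}$ the two *ends* of the sample. Set $\omega_i=h/d$ on the left end, $\omega_i=(n-h)/d$ on the right end, and $\omega_i=0$ elsewhere. Let $N_i=\{i+1,\dots,i+h\}$ for $i\le h$, and $N_i=\{i-h,\dots,i-1\}$ for $i>h$. Define
$$c_{ij}=\frac{\omega_i}{d}\,\mathbb I(i,j\text{ lie in opposite ends})+\frac{1-\omega_i}{h}\,\mathbb I(j\in N_i).\tag{8}$$

Each row of this matrix sums to one, and row $i$ will give the pilot weights for observation $i$. Observations outside the ends simply use their neighbors, which creates a bias. Observations at the ends give negative weight to their neighbors, so that the second term of (8) sums to zero along every diagonal. By stationarity, the two biases cancel exactly.

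For an integer $J\ge1$, divide each of the two continuous domains into cubes of side $1/J$. Let $\mathcal H_J$ be the space of sums of three terms: a function of $x_2$, a piecewise polynomial of degree less than $k$ in $x_1$, and a function of $(x_3,x_4)$ that is such a piecewise polynomial in $x_3$ for each $x_4$. Let $\Pi(x,x')$ be the kernel of the orthogonal projection of $L^2(\lambda)$ onto $\mathcal H_J$. For $\tau\in(0,\infty]$, let $[y]_\tau$ be $y$ truncated to $[-\tau,\tau]$. We set
$$\hat m_i(x)=\sum_{j=1}^nc_{ij}\,\Pi(x,X_j)\frac{[Y_j]_\tau}{f(X_j)},\tag{9}$$
$$\hat\theta=\frac1n\sum_{i=1}^n\Big[w_*(X_i)\{Y_i-\hat m_i(X_i)\}+\int w_*\hat m_if\,d\lambda\Big].\tag{10}$$

Let $\mathcal D_r$ be the class of stationary processes with marginal law in $\mathcal P$ that are $r$-dependent, that is, $\alpha(r+1)=0$. Below, $c$ and $C$ are positive constants that depend only on the fixed quantities defining the model.

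**Theorem 3** *Assume (H.1)–(H.3).*

*i) The estimator $\hat\theta$ is unbiased on $\mathcal D_r$. If $\tau<\infty$, then for every stationary process with marginal law in $\mathcal P$,*
$$|E\hat\theta-\theta|\le CJ^{2p}\tau\,\alpha(r+1).\tag{11}$$

*ii) Let $a>2$ and $n^ab_n\to\infty$. Take $r\ge n/2$ with $(n-r)/\sqrt n\to\infty$. Let $J,\tau\to\infty$ so slowly that $J^{2p}\tau=o(\min\{n^ab_n,(n-r)/\sqrt n\})$. Then $B(\hat\theta;\mathcal S_a)=o(b_n)$ and*
$$\sup_{\mathcal S_a}\,nE\Big(\hat\theta-\theta-\frac1n\sum_{i=1}^nw_*(X_i)\epsilon_i\Big)^2\to0.\tag{12}$$
*In particular, $\hat\theta$ is efficient.*

Theorems 2 and 3 identify $n^{-a}$ as the critical order of the bias. We make no claim about an allowance of exactly that order.

The expansion (12) also removes the term $m^2$ under dependence. By Ibragimov (1962), the central limit theorem holds for a centered stationary sequence with a finite moment of order $\beta$ and $\sum_s\alpha(s)^{1-2/\beta}<\infty$. Hence, if $a>\max\{2,\beta/(\beta-2)\}$, every fixed process in $\mathcal S_a$ satisfies
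$$\sqrt n(\hat\theta-\theta)\to_d\mathcal N\Big(0,\ \sum_{s\in\mathbb Z}E[w_*(X_0)\epsilon_0\,w_*(X_s)\epsilon_s]\Big).$$
The condition $a>2\beta/(\beta-2)$ of CRV is sufficient for this.

It remains to see how far the lag in (11) can be pushed. Define
$$\mathcal E(n,r)=\inf_{T:\,B(T;\mathcal D_r)=0}\ \sup_{m\in\mathcal M_R}\{n\operatorname{Var}_mT-V_*\}.$$

**Theorem 4** *Assume (H.1)–(H.3). For all $n\ge2$ and $0\le r\le n-1$,*
$$c\Big(1+\frac{(n-r)^2}n\Big)^{-\frac{2k}{2k+p}}\le\mathcal E(n,r)\le C\Big(1+\frac{(n-r)^2}n\Big)^{-\frac{2k}{2k+p}}.\tag{13}$$
*Moreover, an efficient sequence of estimators unbiased on $\mathcal D_{r_n}$, $r_n<n$, exists if and only if $(n-r_n)/\sqrt n\to\infty$.*

The loss is of the same order as the usual squared error for estimating $m$ from $(n-r)^2/n$ observations. Thus protection against dependence of range $0.99n$ costs no more, in order, than unbiasedness under independence. If $n-r=O(\sqrt n)$, on the other hand, the loss stays bounded away from zero.

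## 4 An Application: Averaging over Many Series

A bias of order $n^{-a}$ is harmless in a single series, but it does not shrink when estimates are averaged. Suppose that $N=N_n$ independent series of length $n$ belong to $\mathcal S_a$, $a>2$, and share the same $\theta$. Each is reduced to an estimate $T_n$, and the estimates are averaged. The target standard error is of order $(Nn)^{-1/2}$, while the worst-case bias remains $B(T_n;\mathcal S_a)$.

**Corollary** *Assume (H.1)–(H.3) and $a>2$. An efficient sequence with $B(T_n;\mathcal S_a)=o\{(Nn)^{-1/2}\}$ exists if and only if $N=o(n^{2a-1})$.*

Indeed, if $N=o(n^{2a-1})$, Theorem 3 applies with $b_n=(Nn)^{-1/2}$. Otherwise the bias requirement gives $n^aB(T_n;\mathcal S_a)\to0$ along a subsequence, and Theorem 2 excludes efficiency.

The loss can be large. Let $X_2$ be a dummy variable with probability $1/2$, independent of the other covariates, and let $\theta=m_2(1)-m_2(0)$. Then $w_*=4x_2-2$ and $V_*=4\sigma^2$. Suppose that $\mu$ does not depend on $x_2$. A multiple $w$ of $w_*/(\sigma^2+\mu^2)$ then lies in $\mathcal W$. It attains the minimum in (4), because $w(\sigma^2+\mu^2)$ is orthogonal to all differences of elements of $\mathcal W$. Therefore
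$$\frac{V(\mu)}{V_*}=\Big\{E\frac1{1+\mu^2(X)/\sigma^2}\Big\}^{-1}.$$
For example, take two regression functions in $\mathcal M_R$ whose levels differ by $6\sigma$. At one of them, any estimator that is unbiased on $\mathcal S_a$ has variance at least $10V_*/n$.

## Appendix

We begin with two sets of facts used throughout.

*The weight $w_*$.* The norms of $L^2(f)$ and $L^2(\lambda)$ are equivalent, and centered functions of different blocks are orthogonal under $\lambda$. So the closure of $\mathcal M$ in $L^2(f)$ consists of the sums $g_1+g_2+g_{34}$ of square integrable components with $g_2\in\mathcal L$. The weight $w_*$ is the projection of $w_0$ on this closure. Write $w_*=g_1+g_2+g_{34}$.

The normal equations give $g_1(X_1)=E(w_0-g_2-g_{34}\mid X_1)$, which is bounded by (H.1). The same argument applies to $g_{34}$. Also, $\sum\chi g_2=Ew_0w_*=Ew_*^2>0$, so $g_2$ is not constant. Consequently
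$$\|w_*\|_\infty\le C,\qquad \min\{E(w_*^2\mid X_1),E(w_*^2\mid X_3)\}\ge\frac{f_-}{f_+}\operatorname{Var}_\lambda g_2>0.\tag{14}$$

*Hoeffding's decomposition.* For $T\in L^2(P^n)$, with expectations taken under $P^n$, put
$$\psi(z)=ET+\sum_{i=1}^n\{E(T\mid Z_i=z)-ET\}.$$
Let $T^{(2)}$ be the projection of $T$ on the closed span of the products $u(Z_i)v(Z_j)$, where $i\ne j$ and $u,v\in L^2(P)$ are centered. Orthogonality (Hoeffding, 1948) and the Cauchy–Schwarz inequality give, for centered $u$,
$$\sum_iE[Tu(Z_i)]=E[\psi u],\qquad n\operatorname{Var}T\ge\operatorname{Var}\psi+nE(T^{(2)})^2.\tag{15}$$

### Proof of Theorem 1

The proof rests on two statements.

First, let $P\in\mathcal P$ and $T\in L^2(P^n)$. Let $Q$ be any probability with $dQ/dP\le\kappa$, not necessarily in $\mathcal P$. If $0<\eta\le\min\{1/8,\ 1/(2\kappa\sqrt n),\ \bar\alpha(5n)/6\}$, then
$$\Big|\int T\,dQ^n-\int\psi\,dQ\Big|\le\frac{4B(T;\mathcal S(\bar\alpha))}\eta+2\kappa^2n\eta\,(\operatorname{Var}_{P^n}T)^{1/2}.\tag{16}$$

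Second, suppose that $\psi\in L^2(P_m)$ satisfies $\int\psi\,dQ=\theta(Q)$ for all $Q\in\mathcal P$ with $dQ/dP_m\le2$, where $\theta(Q)$ is the contrast of the regression function of $Q$. Then
$$\psi(x,y)=w(x)y+g(x)\quad\text{a.e., with }w,g\text{ as in (3).}\tag{17}$$

Grant these for the moment, and take $P=P_m$ with $\operatorname{Var}_mT<\infty$. Letting $\eta\to0$ in (16) gives $\int T\,dQ^n=\int\psi\,dQ$ for every $Q$ with bounded density. Independent processes belong to $\mathcal S(\bar\alpha)$, so (17) applies.

Let $\bar T$ be the permutation average of $T$, and put $D=\bar T-n^{-1}\sum_i\psi(Z_i)$. We use the polarization argument of Halmos (1946). For measurable sets $F_1,\dots,F_n$ and $t_j\ge0$, homogeneity gives
$$\int D\prod_{i=1}^n\Big(\sum_{j=1}^nt_j\mathbb I(z_i\in F_j)\Big)dP^n=0.$$
Since $D$ is symmetric, the coefficient of $t_1\cdots t_n$ is $n!\int_{F_1\times\dots\times F_n}D\,dP^n$. Hence $D=0$ almost everywhere.

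The laws $P_m$ are mutually equivalent. For every $m\in\mathcal M_R$, Jensen's inequality therefore gives
$$n\operatorname{Var}_mT\ge n\operatorname{Var}_m\bar T=\sigma^2Ew^2+\operatorname{Var}(wm+g).$$
The average of the right side over $m$ and $m'$ is
$$\sigma^2Ew^2+\operatorname{Var}\Big(w\frac{m-m'}2\Big)+\operatorname{Var}\Big(w\frac{m+m'}2+g\Big).\tag{18}$$
The minimum of (18) over $(w,g)$ is $V((m-m')/2)$. This proves (5) and its sharpness.

**Proof of (16).** Put $P_\eta=(P-\eta Q)/(1-\eta)$, which is a probability. We build two processes, indexed by $L\in\{n,2n\}$, that follow $P_\eta$ except during rare episodes of length $L$.

Mark each integer independently with probability $q$. An episode starts at $t$ if $t$ is marked and none of $t-L-n,\dots,t-1$ is marked. It occupies $t,\dots,t+L-1$. Choose $q\le2\eta/L$ such that
$$q(1-q)^{L+n}=\eta/L.$$
This is possible by continuity, since $(1-2\eta/L)^{L+n}\ge1-4\eta\ge1/2$. Given the marks, let the $Z_i$ be independent, with law $Q$ inside episodes and law $P_\eta$ outside. The process is stationary. Each time lies in an episode with probability $\eta$, so the marginal law is $P$.

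Whether $i$ lies in an episode depends only on the marks in $(i-2L-n,i]$. Hence $\alpha(s)=0$ for $s\ge5n$. Erasing the marks at times $\le0$ makes $(Z_i)_{i\ge1}$ independent of $(Z_i)_{i\le0}$, and changes $(Z_i)_{i\ge1}$ with probability at most $(2L+n)q\le6\eta$. Thus $\alpha(s)\le6\eta\le\bar\alpha(5n)$ for all $s\ge1$, and the process belongs to $\mathcal S(\bar\alpha)$. Its pair densities with respect to $P\otimes P$ are at most $(1-\eta)^{-2}+8\kappa^2\eta$. This is below $2$ in all our uses of (16), where $\kappa$ is fixed and $\eta\to0$.

Let $\Lambda_L$ be the law of $(Z_1,\dots,Z_n)$. At most one episode meets the sample, and each starting position has probability $\eta/L$. There are $L-n+1$ positions that cover the whole sample. Each proper nonempty initial or final segment is covered exactly by one position. Therefore
$$\Lambda_L=P_\eta^n+\frac\eta L\big\{(L-n+1)(Q^n-P_\eta^n)+\Gamma\big\},$$
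where
$$\Gamma=\sum_{j=1}^{n-1}\big(Q^j\otimes P_\eta^{n-j}+P_\eta^{n-j}\otimes Q^j-2P_\eta^n\big)$$
does not depend on $L$. The partial episodes can now be eliminated:
$$2\Lambda_{2n}-\Lambda_n=(1-\eta)P_\eta^n+\eta Q^n.$$
The laws $\Lambda_{2n}$, $\Lambda_n$ and $P^n$ have the same value of $\theta$. It follows that
$$\Big|(1-\eta)\int T\,dP_\eta^n+\eta\int T\,dQ^n-\int T\,dP^n\Big|\le4B(T;\mathcal S(\bar\alpha)).\tag{19}$$

Put $u=dQ/dP-1$ and $\eta'=\eta/(1-\eta)$. Then
$$\frac{dP_\eta^n}{dP^n}=\prod_i\{1-\eta'u(Z_i)\}=1-\eta'\sum_iu(Z_i)+\varrho.$$
Under $P^n$ we have $E\varrho=0$. Since $n\eta'^2\kappa^2\le1$, we also have
$$E\varrho^2\le\sum_{j\ge2}\binom nj(\eta'\kappa)^{2j}\le(n\eta'^2\kappa^2)^2.$$
By (15), the quantity inside the absolute value in (19) equals
$$\eta\Big(\int T\,dQ^n-\int\psi\,dQ\Big)+(1-\eta)E[T\varrho].$$
The last term is at most $2\kappa^2n\eta^2(\operatorname{Var}_{P^n}T)^{1/2}$ in absolute value. This proves (16).

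**Proof of (17).** Let $\zeta(x)$ and $\rho(\epsilon)$ be bounded, with $E\rho(\epsilon)=E\epsilon\rho(\epsilon)=0$. For small $t$, the law $(1+t\zeta\rho)P_m$ belongs to $\mathcal P$ and has regression function $m$. Hence $E_m[\psi\zeta\rho]=0$. Such functions $\rho$ are dense in the orthogonal complement of $\{1,\epsilon\}$ in $L^2(\mathcal N(0,\sigma^2))$, because that complement is closed and has finite codimension. Thus $\psi=g_0(X)+w(X)\epsilon$ with $g_0,w\in L^2(f)$.

Now take a bounded odd $\rho$ with $E\epsilon\rho(\epsilon)=1$, and let $\mu\in\mathcal M$. For small $t$, the law $(1+t\mu\rho)P_m$ belongs to $\mathcal P$ and has regression function $m+t\mu$. Hence $E[w\mu]=\theta(\mu)$, so $w\in\mathcal W$. Finally, $g=g_0-wm$ has mean $\theta(m)-\theta(m)=0$. ∎

### Proof of Theorem 2.i

We may pass to a subsequence along which the left side of (6) converges to a finite limit. Let $\psi_n$ and $\psi_n'$ be associated with $T_n$ at $P_m$ and $P_{m'}$. By (15) and the bias condition, they are bounded in $L^2(P_m)$ and $L^2(P_{m'})$ respectively. Along a further subsequence they converge weakly to limits $\psi$ and $\psi'$.

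Apply (16) with $\eta=A(5n)^{-a}/6$, which is admissible for fixed $\kappa$ and large $n$. Both terms on its right side tend to zero. Therefore
$$\int T_n\,dQ^n\to\int\psi\,dQ\qquad\text{whenever }dQ/dP_m\text{ is bounded},$$
and likewise for $\psi'$ and $P_{m'}$.

Both conclusions apply when $Q$ is the uniform law on a bounded subset of $\mathcal X\times\mathbb R$ of positive measure. Hence $\psi=\psi'$ almost everywhere. For $Q\in\mathcal P$, the left side also converges to $\theta(Q)$, so $\psi$ has the form (17). By (15) and the weak lower semicontinuity of the variance, the limit in (6) is at least (18). This proves (6). ∎

### Proof of Theorem 2.ii

Again pass to a subsequence with a finite limit, and keep the notation $\psi_n,\psi_n'$. Write $B_n=B(T_n;\mathcal S_a^0)$. For nonzero $\mu\in\mathcal M$, (15) and orthogonality give
$$n\operatorname{Var}_mT_n\ge\frac{(E_m[\psi_n\mu\epsilon])^2}{\sigma^2E\mu^2}+\operatorname{Var}E_m(\psi_n\mid X).\tag{20}$$

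For the first term, the likelihood ratio of $P^n_{m+\mu/n}$ to $P_m^n$ is $e^{G-v/2}$, where $G=(n\sigma^2)^{-1}\sum_i\mu(X_i)\epsilon_i$. Given the covariates, $G$ is $\mathcal N(0,v)$ with $v=O(1/n)$ uniformly. The remainder $e^{G-v/2}-1-G$ is centered and has conditional variance $e^v-1-v=O(n^{-2})$. Comparing the means of $T_n$ under the two laws yields
$$\sigma^{-2}E_m[\psi_n\mu\epsilon]=\theta(\mu)+O\{nB_n+(\operatorname{Var}_mT_n)^{1/2}\}\to\theta(\mu).$$
So the first term of (20) tends to $\sigma^2\theta(\mu)^2/E\mu^2$, whose supremum over $\mu$ is $V_*$. The same holds at $m'$.

For the second term, take $Q=P_m(\cdot\mid X\in S)=P_{m'}(\cdot\mid X\in S)$. Its density with respect to either law depends only on $x$. The processes in the proof of (16) then belong to $\mathcal S_a^0$, so (16) holds with $B_n$. With $\eta$ as in part i), it follows that $\int\psi_n\,dQ-\int\psi_n'\,dQ\to0$.

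Put $t_n=\int\psi_n\,dQ-E_mT_n$, and define $t_n'$ similarly. Then $t_n-t_n'\to\theta(m')-\theta(m)$. By Jensen's inequality, the second terms of (20) at $m$ and $m'$ have sum at least
$$\Pr(X\in S)(t_n^2+t_n'^2)\ge\tfrac12\Pr(X\in S)(t_n-t_n')^2.$$
Averaging (20) over $m$ and $m'$ gives (7). ∎

### Proof of Theorem 3

*The weights.* We have $c_{ii}=0$ and $\sum_jc_{ij}=1$. The first term of (8) is nonnegative, has total mass $n$, and is supported on $|i-j|\ge n-2d+1>r$. The second term sums to zero on each diagonal $j-i=s$, because
$$\sum_{i\le h}(1-\omega_i)=\sum_{i>h}(1-\omega_i)=0.$$
Since $\omega_i\le n/d$ and $d\le h$, the sums of squares of the two terms are at most $2n^2/d^2$ and $(n+2n^2/d)/h\le3n^2/d^2$. Hence
$$\sum_{i,j}c_{ij}^2\le10n^2/d^2.\tag{21}$$

*The projection.* Since $\lambda$ is a product measure, $\Pi$ is the sum of the three blockwise projections minus twice the mean. Each blockwise projection integrates out the other blocks and then projects, cell by cell, on a space of fixed dimension. Thus $\Pi$ is bounded in supremum norm uniformly in $J$, and Taylor's formula gives $\|\Pi m-m\|_\infty\le CJ^{-k}$. An orthonormal basis $(\varphi_\nu)$ of $\mathcal H_J$ has at most $CJ^p$ elements, each bounded by $CJ^{p/2}$.

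*The decomposition.* Let $u_\nu(X)$ and $v_\nu(Z)$ be the centered versions of $w_*(X)\varphi_\nu(X)$ and $\varphi_\nu(X)[Y]_\tau/f(X)$. Let $\tilde m$ be the image under $\Pi$ of $E([Y]_\tau\mid X=\cdot)$, and let $\Delta$ be the centered version of $w_*(m-\tilde m)$. The row sums give $\hat m_i=\tilde m+\sum_\nu\varphi_\nu\sum_jc_{ij}v_\nu(Z_j)$. Therefore
$$\hat\theta-\theta=\frac1n\sum_iw_*(X_i)\epsilon_i+\frac1n\sum_i\Delta(X_i)-U,\qquad U=\frac1n\sum_\nu\sum_{i,j}c_{ij}u_\nu(X_i)v_\nu(Z_j).\tag{22}$$
By (14) and (H.3),
$$\|\Delta\|_\infty\le C(J^{-k}+\tau^{1-\beta}),\qquad\sum_\nu\|u_\nu\|_\infty\|v_\nu\|_\infty\le CJ^{2p}\tau.\tag{23}$$

**Proof of i).** The bias is $-EU$. By stationarity, $E[u_\nu(X_i)v_\nu(Z_j)]$ depends only on $j-i$, so the second term of (8) contributes nothing. The first term involves only lags greater than $r$, and it contributes nothing on $\mathcal D_r$.

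In general we use the inequality $|\operatorname{Cov}(W,W')|\le4\alpha(s)\|W\|_\infty\|W'\|_\infty$ for a function $W$ of the past and a function $W'$ of the future at distance $s$ (Ibragimov, 1962). Together with (23), it gives (11).

**Proof of ii).** The bias statement follows from (11) and $r\ge n/2$. By the covariance inequality and (23), the second term of (22) has second moment at most $C\|\Delta\|_\infty^2/n=o(1/n)$, uniformly on $\mathcal S_a$.

To treat $U$, let $u,v$ be centered and bounded by one, and write $u_i=u(Z_i)$, $v_j=v(Z_j)$. Then
$$\operatorname{Cov}(u_iv_j,u_{i'}v_{j'})=E[u_iu_{i'}]E[v_jv_{j'}]+E[u_iv_{j'}]E[v_ju_{i'}]+\operatorname{cum}(u_i,v_j,u_{i'},v_{j'}).$$
Fix $(i,j)$. The first two terms have absolute sum over $(i',j')$ at most $C$, since $\sum_s\alpha(s)\le C$.

Let $s$ be the largest gap between consecutive values of the four indices. Making the two groups separated by this gap independent annuls the cumulant and changes each moment by at most $4\alpha(s)$. So the cumulant is at most $C(1+s)^{-a}$ in absolute value, a bound that is trivial for $s=0$. At most $(6s+1)^2$ pairs $(i',j')$ have largest gap at most $s$. Summing over dyadic ranges of $s$, and using $a>2$, bounds the absolute sum of the cumulants by $C$.

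The covariance matrix of the variables $u_iv_j$ thus has bounded absolute row sums, and hence bounded operator norm. Consequently $\operatorname{Var}(\sum c_{ij}u_iv_j)\le C\sum c_{ij}^2$. By Minkowski's inequality, (11), (21) and (23),
$$nEU^2\le CJ^{4p}\tau^2\,(n/d^2+n^{1-2a})\to0.$$
This proves (12). ∎

### Proof of Theorem 4

Put $\ell=n-r$ and $J=\lceil(\ell^2/n)^{1/(2k+p)}\rceil$. It suffices for (13) to show that $cJ^{-2k}\le\mathcal E(n,r)\le CJ^{-2k}$.

**Upper bound.** If $\ell^2\le n$, then $J=1$, and the statistic (3) with $w=w_*$ and $g=0$ has excess $\operatorname{Var}(w_*m)\le C$.

Otherwise $\ell\ge2$, and we use $\hat\theta$ with $\tau=\infty$. It is unbiased on $\mathcal D_r$ by Theorem 3.i. Under $P_m^n$, the three terms of (22) are uncorrelated. The kernel $\sum_\nu u_\nu(x)v_\nu(z')$ is the doubly centered version of $w_*(x)\Pi(x,x')y'/f(x')$. Its second moment is therefore at most $C\iint\Pi^2\,d\lambda\,d\lambda\le CJ^p$. Terms of $U$ belonging to different unordered pairs $\{i,j\}$ are orthogonal. By (21) and (23),
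$$n\operatorname{Var}_m\hat\theta-V_*\le C(J^{-2k}+J^pn/\ell^2)\le CJ^{-2k}.$$

**Lower bound.** Let $T$ be unbiased on $\mathcal D_r$, and suppose that $\mathcal E=\sup_m\{n\operatorname{Var}_mT-V_*\}$ is finite. For each $m$, let $\psi$ be associated with $T$ at $P_m$, and put $e=\psi-\theta(m)-w_*\epsilon$. We use two relations, proved below:
$$E_me^2+nE_m(T^{(2)})^2\le n\operatorname{Var}_mT-V_*,\tag{24}$$
and, for all centered $u,v\in L^2(P_m)$,
$$\sum_{i=1}^{n-s}E_m[Tu(Z_i)v(Z_{i+s})]=0,\qquad1\le s\le r.\tag{25}$$

Suppose that $p=p_1$; otherwise use $x_3$ in place of $x_1$. Take a smooth function with compact support in $(0,1)^p$ and unit $L^2$ norm. Rescale it to each of the $J^p$ cubes of side $1/J$, keeping the norm equal to one. This gives functions $\phi_\nu(x_1)$ with disjoint supports. Put $\delta=c_0J^{-k-p/2}$. For $c_0$ small,
$$m_\xi=\sum_\nu\xi_\nu\phi_\nu\in\mathcal M_R\qquad\text{for all }\xi\in[-\delta,\delta]^{J^p}.$$

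At $m=m_\xi$, define $u_\nu=w_*\phi_\nu$ and $v_\nu=\phi_\nu\epsilon/\sigma^2$. The function $v_\nu$ is the score for $\xi_\nu$. We have $Eu_\nu=\theta(\phi_\nu)=0$, and $v_\nu$ and $u_\nu v_\nu$ are also centered. By (14),
$$c\le Eu_\nu^2\le C,\qquad Ev_\nu^2\le C,\qquad E(u_\nu v_\nu)^2\le CJ^p.$$

Consider
$$F_\nu(\xi)=\sum_iE_{m_\xi}[Tu_\nu(X_i)]=E_{m_\xi}[eu_\nu].$$
The Gaussian family allows differentiation under the integral, so $\partial_\nu F_\nu=\sum_{i,j}E[Tu_\nu(X_i)v_\nu(Z_j)]$. By (15), the terms with $i=j$ sum to $E[\psi u_\nu v_\nu]=Eu_\nu^2+E[eu_\nu v_\nu]$. By (25), the terms with $1\le|i-j|\le r$ sum to zero. Hence
$$\partial_\nu F_\nu=Eu_\nu^2+G_\nu+H_\nu,\tag{26}$$
where
$$G_\nu=E[eu_\nu v_\nu],\qquad H_\nu=E[T^{(2)}W_\nu],\qquad W_\nu=\sum_{|i-j|>r}u_\nu(X_i)v_\nu(Z_j).$$

The families $(u_\nu)$ and $(u_\nu v_\nu)$ are orthogonal, because their members have disjoint supports. The products $u_\nu(X_i)v_\nu(Z_j)$, $i\ne j$, are orthogonal over all triples $(\nu,i,j)$, by centering, disjoint supports and $E[u_\nu v_\nu]=0$. Each $W_\nu$ has $\ell(\ell-1)$ terms. Write $\mathcal E_\xi=n\operatorname{Var}_{m_\xi}T-V_*$. Bessel's inequality and (24) give
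$$\sum_\nu F_\nu^2\le C\mathcal E_\xi,\qquad\sum_\nu G_\nu^2\le CJ^p\mathcal E_\xi,\qquad\sum_\nu H_\nu^2\le C\frac{\ell^2}n\mathcal E_\xi.\tag{27}$$

We now integrate by parts, as in the van Trees inequality (Gill and Levit, 1995). Let $\langle\cdot\rangle$ denote the average over independent $\xi_\nu$ with density $\delta^{-1}\cos^2(\pi t/2\delta)$ on $[-\delta,\delta]$. This density vanishes at the endpoints and has Fisher information $\pi^2/\delta^2$. Therefore $\langle\partial_\nu F_\nu\rangle^2\le\pi^2\delta^{-2}\langle F_\nu^2\rangle$, and (26) implies
$$c\le\delta^{-2}\langle F_\nu^2\rangle+\langle G_\nu^2\rangle+\langle H_\nu^2\rangle.$$
Summing over $\nu$ and using (27), we obtain
$$J^p\le C\,(J^{2k+p}+J^p+\ell^2/n)\,\langle\mathcal E_\xi\rangle\le CJ^{2k+p}\mathcal E.$$
This is the lower bound in (13).

**Proof of (24).** Differentiating $E_{m+t\mu}T=\theta(m+t\mu)$ at $t=0$ gives $E_m[\psi\mu\epsilon]=\sigma^2E[w_*\mu]$ for $\mu\in\mathcal M$. By continuity this also holds for $\mu=w_*$. So $e$ is centered and orthogonal to $w_*\epsilon$, and $\operatorname{Var}\psi=V_*+E_me^2$. Now apply (15).

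**Proof of (25).** By continuity in $L^2$, we may assume that $u$ and $v$ are bounded. Let $|t|\,\|u\|_\infty\|v\|_\infty\le1/4$. We construct an $s$-dependent process in the manner of Shearer (1985). For finite $I\subset\mathbb Z$, define
$$D_I(z)=\sum_{\mathfrak m}\ \prod_{\{i,i+s\}\in\mathfrak m}t\,u(z_i)v(z_{i+s}),$$
where $\mathfrak m$ runs over all collections of disjoint pairs $\{i,i+s\}\subset I$, including the empty collection.

We claim that $D_I\ge\frac12D_{I\setminus\{i\}}>0$ whenever $i\in I$ and $i+s\notin I$. We argue by induction on $|I|$, starting from $D_\emptyset=1$. If $i-s\notin I$, then $D_I=D_{I\setminus\{i\}}$. Otherwise
$$D_I=D_{I\setminus\{i\}}+t\,u(z_{i-s})v(z_i)\,D_{I\setminus\{i,i-s\}}.$$
The induction hypothesis gives $0<D_{I\setminus\{i,i-s\}}\le2D_{I\setminus\{i\}}$, and the claim follows.

Because $u$ and $v$ are centered, integrating out any $z_i$ with respect to $P_m$ turns $D_I$ into $D_{I\setminus\{i\}}$. The $D_I$ are therefore consistent probability densities, and they define a stationary process with marginal law $P_m$. Its pair densities are at most $5/4$. If $I$ and $I'$ are more than $s$ apart, then $D_{I\cup I'}=D_ID_{I'}$. The process thus belongs to $\mathcal D_r$.

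Under this process, $ET$ is a polynomial in $t$, and it is constant near zero. Its linear coefficient is the left side of (25), which must vanish.

**Proof of the last assertion.** Sufficiency follows from the upper bound. For necessity we must pass from a bound on the supremum over $m$ to a failure at a fixed $m$. Suppose that $T_n$ is efficient and unbiased on $\mathcal D_{r_n}$, and restrict attention to a subsequence on which $\ell^2/n$ is bounded. Use the family above with $J=1$, so that $\xi$ is a scalar. Put $\mathcal E_n(\xi)=n\operatorname{Var}_{m_\xi}T_n-V_*$.

Each $\mathcal E_n$ is lower semicontinuous, by Fatou's lemma and unbiasedness, and $\mathcal E_n(\xi)\to0$ for every $\xi$. The closed sets $\{\xi:\sup_{n\ge n_0}\mathcal E_n(\xi)\le1\}$ therefore cover $[-\delta,\delta]$. By Baire's theorem, one of them contains an open interval. Fix $\xi_0<\xi_1$ in this interval.

Relations (24)–(27) require a finite variance only at the point considered, so they hold throughout the interval for $n\ge n_0$. By (27), $F_1$, $G_1$ and $H_1$ tend to zero there, pointwise and boundedly. Integrating (26) over $[\xi_0,\xi_1]$ and letting $n\to\infty$ gives $0=(\xi_1-\xi_0)Eu_1^2$. This is a contradiction. ∎
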